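# Online Optimization under Relative Lipschitz Continuity and Relative Strong Convexity with an Unknown Prox-Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mirror Descent has regret at most $\frac{M^2}{2\mu}(1+\ln T)$ on losses that are $M$-relatively Lipschitz and $\mu$-relatively strongly convex with respect to a known prox-function $h$. We ask what one subgradient per step can achieve when $h$ is unknown. On every convex body in $\mathbb R^n$ the minimax regret is $\Theta(\frac{M^2}{\mu}n\ln T)$ for $T\ge(2n)^6$. The factor $n$ comes from roughness of the Hessian of $h$. Every deterministic method pays it on some fixed strongly convex $h$ with Lipschitz gradient. In contrast, we construct one method whose regret is at most $(1+o(1))\frac{M^2}{2\mu}\ln T$ for every $h$ with a continuous positive definite Hessian. Over self-concordant prox-functions with a fixed constant, the minimax regret is $\frac{M^2}{2\mu}(\ln T+\Theta(n\ln\ln T))$ as $T\to\infty$, for each $n\ge8$. The methods extend to problems with a functional constraint.

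**Keywords:** Online Optimization · Relatively Lipschitz-Continuous Function · Relatively Strongly Convex Function · Unknown Prox-Function · Minimax Regret.

## Introduction

Relative Lipschitz continuity [12] and relative strong convexity [3, 13] measure a function against a prox-function instead of a norm. The resulting regret estimates are dimension-free, but the user must supply a suitable prox-function before seeing any loss. This paper studies the cost of not having one.

Let $Q\subset\mathbb R^n$ be a compact convex set with non-empty interior. At step $t=1,\dots,T$ a method chooses $x_t\in Q$ and then receives $f_t(x_t)$ and one subgradient $\nabla f_t(x_t)$. Its quality is measured by
$$
Regret_T=\sum_{t=1}^Tf_t(x_t)-\min_{x\in Q}\sum_{t=1}^Tf_t(x).
$$
At boundary points, $\nabla f$ is assumed to be a limit of its values at interior points. A prox-function is a continuously differentiable convex function $h$ on $Q$. Its Bregman divergence is $V(y,x)=h(y)-h(x)-\langle\nabla h(x),y-x\rangle$.

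**Definition 1.** A convex function $f$ is $M$-relatively Lipschitz and $\mu$-relatively strongly convex with respect to $h$ if, for all $x,y\in Q$,
$$
\langle\nabla f(x),x-y\rangle\le M\sqrt{2V(y,x)},\qquad f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\mu V(y,x).
$$

For such losses, Zhou, Portella, Schmidt and Harvey [19] proved
$$
Regret_T\le\frac{M^2}{2\mu}(1+\ln T)\tag{1}
$$
for two methods. One is Mirror Descent, which needs $h$. The other is Follow the Leader, which does not need $h$ but needs the whole functions $f_t$. The leading term of (1) is optimal already in the Euclidean case [1].

Savchuk, Stonyakin, Alkousa, Zabirova, Titov and Gasnikov [16], following [17], added a functional constraint and allowed each subgradient to be computed only once. Their switching algorithms are printed with steps of the form $Pr_Q\{x_t-\eta_t\nabla f_t(x_t)\}$, in which $h$ does not appear, while their proofs use the inequality for a mirror step. This suggests a question. *Can a method that sees one subgradient per step, and does not know $h$, obtain the relative rate?*

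We have not found this question in the literature. Universal methods [2, 8, 18] adapt to an unknown amount of curvature, but their dimension-free estimates refer to a norm fixed in advance. Full-matrix methods [6, 7] learn a norm, with estimates of order $\sqrt T$ in the worst case. Aggregating $N$ given mirror maps as in [9] costs $O(\sqrt{T\ln N})$. The logarithmic estimate available for an arbitrary unknown $h$ is $O(n\ln T)$, from the theory of exp-concave losses [10].

The answer depends on the following quantity. We write $\|x\|_A^2=\langle Ax,x\rangle$.

**Definition 2.** The *local distortion* $\kappa(h)$ is the infimum of all $\kappa$ such that each point of $Q$ has a neighborhood $U$ and a matrix $A\succ0$ with
$$
\tfrac12\|y-x\|_A^2\le V(y,x)\le\tfrac\kappa2\|y-x\|_A^2\qquad\forall x,y\in U\cap Q.\tag{2}
$$

If $\nabla^2h$ is continuous and positive definite on $Q$, then $\kappa(h)=1$, however much the Hessian varies over $Q$.

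The paper has three main sections. Sect. 1 treats arbitrary prox-functions, Sect. 2 gives a method that learns the metric near the solution, and Sect. 3 adds a functional constraint. The longer proofs are in the appendices.

The contributions are the following.

- We prove that an unknown prox-function multiplies the minimax regret by $\Theta(n)$. If $V$ is known up to a factor $\kappa$, the multiplier is $\Theta(\min\{n,\kappa\})$. In particular, the steps in [16] must be read as mirror steps.
- We give one method, independent of $h$, with regret at most $(\kappa(h)+o(1))\frac{M^2}{2\mu}\ln T$. For smooth $h$ it recovers the leading term of (1), including the constant. The linear dependence on the local distortion is optimal for distortions up to $n$.
- For self-concordant prox-functions we find the order of the remaining cost, which is $n\ln\ln T$.

## 1. Regret Bounds for an Arbitrary Unknown Prox-Function

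Dividing $f_t$ by $M^2/\mu$ and $h$ by $M^2/\mu^2$ gives $M=\mu=1$. **We use this normalization from now on.** In the original units every regret estimate is multiplied by $M^2/\mu$. By John's theorem we may choose coordinates in which $\mathbb B\subset Q\subset n\mathbb B$, where $\mathbb B$ is the unit ball of the Euclidean norm $\|\cdot\|$.

Let $\mathcal F(h)$ be the class of functions in Definition 1. A *method* $\mathcal A$ is a deterministic rule that computes $x_t$ from $Q$, $T$ and the previous feedback. Its worst-case regret over $f_1,\dots,f_T\in\mathcal F(h)$ is $\mathcal R_T(\mathcal A,h)$. For a class $\mathcal H$ of prox-functions, put
$$
\mathcal R_T(\mathcal H)=\inf_{\mathcal A}\sup_{h\in\mathcal H}\mathcal R_T(\mathcal A,h).
$$

**Lemma 1.** *Let $f\in\mathcal F(h)$, $x,y\in Q$ and $a=\langle\nabla f(x),x-y\rangle$. Then*
$$
|f(x)-f(y)|\le\tfrac12,\qquad-\tfrac12\le a\le\tfrac52,\qquad V(y,x)\le3,\qquad\|\nabla f(x)\|\le2,
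$$
*and $f(x)-f(y)\le a-a^2/8$.*

*Proof.* Definition 1 gives
$$
f(x)-f(y)\le a-V(y,x)\le a-\tfrac12\max\{a,0\}^2\le\tfrac12.\tag{3}
$$
Exchanging $x$ and $y$ shows that the left side is at least $-\frac12$. This gives the bounds on $a$ and $V$. Taking $y=\pm v$ for unit vectors $v$ bounds $\|\nabla f(x)\|$.

The last claim follows from (3) if $a\ge0$. Let $a<0$, $z=(x+y)/2$ and $b=\langle\nabla f(z),z-x\rangle$. Convexity gives $f(y)-f(z)\ge b\ge f(z)-f(x)\ge-a/2$. Inequality (3) at $z$ gives $b\ge f(z)-f(x)+b^2/2$. Hence
$$
f(y)-f(x)\ge2(f(z)-f(x))+b^2/2\ge-a+a^2/8.\qquad\square
$$

The next bound follows by the standard universal portfolio argument [4, 5, 10].

**Proposition 1.** *There is a method that does not use $T$ and satisfies $Regret_T\le8n\ln(T+1)+8$ for every $h$.*

*Proof.* Put $\pi_t(u)=\prod_{s<t}\big(1+\frac18\langle\nabla f_s(x_s),x_s-u\rangle\big)$, and let $x_t$ be the barycenter of $\pi_t$ on $Q$. Then $\int_Q\pi_t=\operatorname{vol}Q$ for all $t$. The factors are affine and positive on $Q$, so $\pi_{T+1}\ge\pi_{T+1}(u)/e$ on $u+\frac1{T+1}(Q-u)$. Therefore $\pi_{T+1}(u)\le e(T+1)^n$. Finally, apply Lemma 1 and $a-a^2/8\le8\ln(1+a/8)$. $\square$

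The lower bound holds even for prox-functions comparable to a known quadratic. Let $\lambda=200^{-2}n^{-3}$. For $\kappa\ge1$, let $\mathcal H_\kappa$ consist of all $h$ with
$$
\frac\lambda{2\kappa}\|y-x\|^2\le V(y,x)\le\frac\lambda2\|y-x\|^2\qquad\forall x,y\in Q.
$$
Each such $h$ has $\kappa(h)\le\kappa$.

**Theorem 1.** *There is an absolute constant $c>0$ such that, for every $\kappa\ge1$ and every method $\mathcal A$:*

1. *For each $T\ge(2n)^6$ there is $h\in\mathcal H_\kappa$ with $\mathcal R_T(\mathcal A,h)\ge c\min\{n,\kappa\}\ln T$.*
2. *There is a single $h\in\mathcal H_\kappa$, with Lipschitz gradient, for which this inequality holds for infinitely many $T$.*

*Proof.* See Appendix A. $\square$

The losses in the proof drive the solution along a random path. The prox-function is built afterwards so that, at every scale, it has little curvature along this path.

**Corollary 1.** *For $T\ge(2n)^6$ we have $\mathcal R_T(\mathcal H_\kappa)=\Theta(\min\{n,\kappa\}\ln T)$. Over all prox-functions the minimax regret is $\Theta(n\ln T)$. The implied constants are absolute.*

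*Proof.* For $h\in\mathcal H_\kappa$ the losses are $\sqrt\lambda$-Lipschitz and $(\lambda/\kappa)$-strongly convex in the Euclidean norm. By (1), projected subgradient descent has regret at most $\frac\kappa2(1+\ln T)$. Combine this with Proposition 1 and Theorem 1. $\square$

## 2. A Method that Learns the Metric near the Solution

The method follows the leader in both the point and the metric. For a scatter matrix $S$ of the iterates and a weighted second moment $G$ of the subgradients, it fits a metric $H$ by minimizing $\operatorname{tr}(HS)+\operatorname{tr}(H^{-1}G)$. Criteria of this form underlie AdaGrad [7] and Li's preconditioned gradient method [11].

Two choices of weights produce the logarithmic estimate. Each subgradient is weighted by the leverage of its iterate, in the sense of linear regression. In addition, iterates that are outliers among their predecessors receive a small weight in $S$, because the metric at those points may differ from the metric at the solution.

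Set
$$
\ell=\ln(16nT)\ge e,\qquad\beta=\frac1\ell,\qquad\gamma=\frac1{4n^3T},\qquad z_t=(1,x_t)\in\mathbb R^{n+1}.
$$

> **Algorithm 1.** Online Optimization with an Unknown Prox-Function.
>
> **Require:** $T$, $\alpha\in[1/\ell,1]$, $x_1\in Q$. Set $G_0=\gamma I$.
>
> **For** $t=1,\dots,T$:
>
> 1. Play $x_t$ and receive $p_t=\nabla f_t(x_t)$.
> 2. Compute $q_t=z_t^\top\big(I+\sum_{s\le t}z_sz_s^\top\big)^{-1}z_t$. If $q_t\le1/(8n\ell^7)$, set $\alpha_t=1$ ("regular step"). Otherwise set $\alpha_t=\alpha$ ("outlying step").
> 3. Find $w_t\in(0,1/\alpha_t]$ such that $w_t=z_t^\top Z_t^{-1}z_t$, where
> $$G_t=G_{t-1}+w_tp_tp_t^\top,\qquad Z_t=\sum_{s\le t}\alpha_sz_sz_s^\top+\operatorname{diag}(0,\beta^2G_t^{-1}).$$
> 4. With $S_t(u)=\sum_{s\le t}\alpha_s(u-x_s)(u-x_s)^\top$, let $x_{t+1}$ minimize over $Q$ the function
> $$\Phi_t(u)=\sum_{s\le t}\langle p_s,u-x_s\rangle+\operatorname{tr}\big(\beta^2I+G_t^{1/2}S_t(u)G_t^{1/2}\big)^{1/2}.$$

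The scalar equation in line 3 has a solution, since its right side is continuous on $[0,1/\alpha_t]$ with values in $(0,1/\alpha_t]$. Line 4 is a convex problem, since the trace is the nuclear norm of a matrix that is affine in $u$.

**Theorem 2.** *Let $f_1,\dots,f_T\in\mathcal F(h)$ and $u\in Q$. Suppose that some $A\succ0$ and $\kappa>0$ satisfy, for all $t$ and all $x\in Q$,*
$$
V(u,x)\ge\alpha\|x-u\|_A^2,\qquad\|\nabla f_t(x)\|_{A^{-1}}^2\le1/\alpha,\tag{4}
$$
$$
V(u,x)\ge\tfrac12\|x-u\|_A^2,\qquad\|\nabla f_t(x)\|_{A^{-1}}^2\le\kappa\qquad\text{whenever }\|x-u\|_A\le1/\ell.\tag{5}
$$
*Then for every $T'\le T$, Algorithm 1 satisfies*
$$
\sum_{t\le T'}\big(f_t(x_t)-f_t(u)\big)\le\frac\kappa2\ln T+\frac{21}{\alpha^2}\,n\ln\ell.
$$

*Proof.* See Appendix B. $\square$

Only the local condition (5) affects the coefficient of $\ln T$.

**Corollary 2.** *Let $\mathcal A$ be Algorithm 1 with $\alpha=1/\ln\ell$. For every prox-function $h$,*
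$$
\limsup_{T\to\infty}\frac{\mathcal R_T(\mathcal A,h)}{\ln T}\le\frac{\kappa(h)}2.
$$
*The right side equals $\frac12$ whenever $\nabla^2h$ is continuous and positive definite on $Q$.*

*Proof.* Let $\kappa(h)<\kappa<\infty$. Cover $Q$ by finitely many open sets $U_j$ with matrices $A_j$ satisfying (2). There is $r>0$ such that, for each $u\in Q$, the ball of radius $r$ around $u$ lies in some $U_j$. For this $u$ take $A=A_j$.

Letting $y\to x$ in Definition 1 gives $\|\nabla f_t(x)\|_{A^{-1}}^2\le\kappa$ at interior points of $Q$ in $U_j$. By our convention the same holds at boundary points. So (5) holds for large $T$, uniformly in $u$.

Subdividing segments and applying (2) shows that $\nabla h$ is strongly monotone on $Q$. Thus $V(u,x)\ge c_h\|x-u\|^2$ with $c_h>0$. Together with $\|\nabla f_t\|\le2$ and $\alpha\to0$, this gives (4) for large $T$. Theorem 2 now bounds the regret by $\frac\kappa2\ln T+21n\ln^3\ell$. $\square$

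By part 2 of Theorem 1, no method can improve the dependence on $\kappa(h)$ by more than a constant factor in the range $\kappa(h)\le n$.

We next give an estimate that is uniform in $h$. Let $\mathcal S_\nu$ be the class of $\nu$-self-concordant prox-functions. These are the $h\in C^3$ with $\nabla^2h\succ0$ and $|\nabla^3h(x)[v,v,v]|\le2\nu\|v\|_x^3$ on $Q$, where $\|v\|_x=\|v\|_{\nabla^2h(x)}$. No bound on the condition number is imposed.

**Theorem 3.** *For each $\nu\ge0$ there is a constant $C_\nu$ such that, for every $n\ge2$ and every $Q$, as $T\to\infty$,*
$$
\frac{n-7}4-o(1)\le\frac{\mathcal R_T(\mathcal S_\nu)-\frac12\ln T}{\ln\ln T}\le C_\nu n+o(1).
$$

*Proof.* The lower bound is proved in Appendix C. For the upper bound, let $h\in\mathcal S_\nu$ with $\mathcal F(h)\ne\emptyset$, let $x\ne y$ be points of $Q$, and put $x_\theta=x+\theta(y-x)$ and $r=\|y-x\|_x$.

By self-concordance, $\theta\mapsto1/\|y-x\|_{x_\theta}$ is $\nu$-Lipschitz. Lemma 1 then gives
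$$
6\ge V(y,x)+V(x,y)=\int_0^1\|y-x\|_{x_\theta}^2\,d\theta\ge\frac{r^2}{1+\nu r},
$$
so $r\le6\nu+3$. Applying this at the point $x_\theta$ gives $\|y-x\|_{x_\theta}\le2(6\nu+3)$.

Self-concordance also implies $|\nabla^3h(x)[v,v,w]|\le2\nu\|v\|_x^2\|w\|_x$ [14, Sect. 4.1]. Therefore
$$
\Big|\frac d{d\theta}\ln\|v\|_{x_\theta}^2\Big|\le2\nu\|y-x\|_{x_\theta}.\tag{6}
$$
Hence all Hessians on $Q$ agree up to the factor $K=e^{4\nu(6\nu+3)}$. Using (6) again, $\nabla^2h(x)$ and $\nabla^2h(u)$ agree up to the factor $\exp(2\nu\sqrt K\|x-u\|_u)$.

Put $\alpha=1/(eK)$ and $\delta=4\nu\sqrt K/\ell$. For large $T$ we have $\alpha\ge1/\ell$ and $\delta\le1$. Take $A=e^{-\delta}\nabla^2h(u)$. Definition 1 gives $\|\nabla f_t(x)\|_{\nabla^2h(x)^{-1}}\le1$, so (4) holds. If $\|x-u\|_A\le1/\ell$, then $\|x-u\|_u\le2/\ell$, so (5) holds with $\kappa=e^{2\delta}$. Since $(\kappa-1)\ln T$ is bounded, Theorem 2 gives the claim with $C_\nu=21e^2K^2$. $\square$

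## 3. Problems with a Functional Constraint

Now let $g\in\mathcal F(h)$, assume that $\{x\in Q:g(x)\le0\}$ is non-empty, and measure regret against the best point $x^*$ of this set.

We use the switching scheme of [16, 17] with a method $\mathcal A$ in place of Mirror Descent. If $g(x_t)\le\varepsilon$, the step is productive and $\mathcal A$ receives the next loss. Otherwise the step is non-productive and $\mathcal A$ receives $g$ as its loss. The scheme stops after $T$ productive steps. Regret is summed over these steps, and $T_J$ is the number of non-productive steps.

**Theorem 4.** *Run $\mathcal A$ with horizon $3T^2$. Suppose that on losses from $\mathcal F(h)$ its regret against each point of $Q$ is at most $B\ge1$ after every step. With $\varepsilon=B/T$, the scheme stops within this horizon and*
$$
Regret_T\le B-\varepsilon T_J.
$$
*In particular, $T_J\le T$ if $Regret_T\ge0$.*

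*Proof.* A non-productive step contributes more than $\varepsilon$ to the regret of $\mathcal A$ against $x^*$. By Lemma 1, a productive step contributes at least $-\frac12$. At any time within the horizon, the number of non-productive steps is therefore at most $(B+T/2)/\varepsilon\le T+T^2/2$. Since $2T+T^2/2<3T^2$, the scheme stops in time. Summing the contributions gives the estimate. $\square$

For an arbitrary $h$, Proposition 1 allows $B=O(n\ln T)$. For $h\in\mathcal S_\nu$, Algorithm 1 allows $B=(1+o(1))\ln T$. In the original units this is asymptotically the regret and the tolerance of [16, Theorem 1], obtained without knowing $h$.

**Remark 1.** Access to the constraint does not remove the lower bound of Theorem 1. In the coordinates of Appendix A, the inactive constraint $g(x)=\frac12\|x\|^2-1$ is admissible for every prox-function constructed there, so it reveals nothing.

## Conclusions

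With one subgradient per step, not knowing the prox-function costs a factor $\Theta(n)$ in the worst case. This remains true for a fixed strongly convex prox-function with Lipschitz gradient. If the Hessian is continuous and positive definite, the factor disappears asymptotically. Under self-concordance the remaining cost is additive, of order $n\ln\ln T$.

The lower bounds are proved for deterministic methods, and we do not address randomized methods against an oblivious adversary. The constants multiplying $n\ln T$ and $n\ln\ln T$ are not determined. Algorithm 1 solves a convex subproblem at every step, and a cheaper update would be of interest.

## Appendix A. Proof of Theorem 1

Rescale the coordinates so that $n^{-3/2}\mathbb B\subset Q\subset n^{-1/2}\mathbb B$. Then $Q$ contains $[-n^{-2},n^{-2}]^n$, and $\|x-y\|_1\le\sqrt n\|x-y\|\le2$ on $Q$. We construct instances with $\mu=1$, $M=200$ and
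$$
\tfrac1{2\kappa}\|y-x\|^2\le V(y,x)\le\tfrac12\|y-x\|^2.\tag{7}
$$
Dividing all functions by $200^2$ and returning to the original coordinates gives $h\in\mathcal H_\kappa$.

Put $d=\max\{1,\min\{n,\lfloor\kappa/201\rfloor\}\}$, so that $d\ge\min\{n,\kappa\}/402$.

**1. Dyadic coding of a stopped walk.** We use the classical dyadic decomposition of partial sums. Let $N=4^k$ with $k\ge1$. For $l=0,\dots,2k$, split $\{1,\dots,N\}$ into $2^l$ consecutive intervals of equal length, called the intervals of level $l$. For $\xi\in\mathbb R^N$ and an interval $\Delta$ of level $l$, put
$$
a(\xi)_\Delta=2^{l/8}N^{-1/2}\sum_{s\in\Delta}\xi_s.
$$
Each suffix $\{j,\dots,N\}$ is a disjoint union of intervals of distinct levels. Hence there is a vector $\phi_j^k$, independent of $\xi$, with
$$
\sum_{s\ge j}\xi_s=2^k\langle a(\xi),\phi_j^k\rangle,\qquad\|\phi_j^k\|_{4/3}\le\Big(\sum_{l\ge0}2^{-l/6}\Big)^{3/4}\le6.\tag{8}
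$$
For independent uniform signs $\sigma_1,\dots,\sigma_N$,
$$
\mathbb E\|a(\sigma)\|_4^4\le\sum_l2^l\,2^{l/2}\cdot3\cdot4^{-l}\le11.
$$
A single entry satisfies $\|a(e_s)\|_4^4=N^{-2}\sum_{l\le2k}2^{l/2}\le1$.

Let $\chi_j=1$ if $\|a(\sigma_1,\dots,\sigma_{j'},0,\dots,0)\|_4\le3$ for all $j'<j$, and $\chi_j=0$ otherwise. Then $\chi_j$ depends only on the earlier signs. The bound for a single entry and Doob's maximal inequality give, respectively,
$$
\|a(\chi_1\sigma_1,\dots,\chi_N\sigma_N)\|_4\le4,\qquad\mathbb P(\chi_j=0)\le11/81.\tag{9}
$$

**2. The random path.** Let $\theta=10^{-4}$, and let $k_0\ge1$ be the least integer with $2^{k_0}\ge n^2$. Divide time into epochs $k=k_0,k_0+1,\dots$. Epoch $k$ consists of $4^k$ cycles through the coordinates $1,\dots,d$.

Step $t$ of epoch $k$ has a coordinate $i(t)$, an independent uniform sign $\sigma_t$ and the step size $\eta_t=\theta4^{-k}$. Note that $\eta_t\le d/t$. Apply step 1 to the signs of each coordinate $i$ in each epoch $k$. This defines the indicators $\chi_t$ and the stopped vectors $a^{k,i}$, with $\|a^{k,i}\|_4\le4$. Put
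$$
m_1=0,\qquad m_{t+1}=m_t-\eta_t\chi_t\sigma_te_{i(t)},\qquad u=\lim_{t\to\infty}m_t.
$$
By (8) and (9), the limit exists and $\|m_t-u\|_\infty\le48\theta2^{-k}$ in epoch $k$. Thus $u$ and all the $m_t$ lie in $[-n^{-2},n^{-2}]^n\subset Q$.

**3. A convex function of the coefficients.** Put $\rho_k=12\theta2^{-k}$. Let $Y$ be the set of block vectors $y=(y^k)_{k\ge k_0}$ with $\|y^k\|_{4/3}\le\rho_k$. It is convex and compact in $\ell_{4/3}$. On $Y$ define the continuous maps
$$
(Py)_i=\sum_k\langle a^{k,i},y^k\rangle\quad(i\le d),\qquad(Py)_i=0\quad(i>d),
$$
$$
\psi(y)=\|y\|_{4/3}^2+\sum_k\rho_k^{2/3}\|y^k\|_{4/3}^{4/3}.
$$
We claim that
$$
\psi(y)-(Py)_i^2/400\quad\text{is convex on }Y\text{ for every }i.\tag{10}
$$
By continuity it suffices to consider finitely many blocks, and we may assume $i\le d$. Let $y$ have no zero coordinate, and write $r=\|y\|_{4/3}$. Differentiation gives
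$$
\nabla^2\psi(y)[v,v]\ge\frac49\sum_k(r^{2/3}+\rho_k^{2/3})\sum_\Delta|y_\Delta^k|^{-2/3}(v_\Delta^k)^2.
$$
By the Cauchy–Schwarz inequality,
$$
\sum_\Delta(a_\Delta^{k,i})^2|y_\Delta^k|^{2/3}\le\|a^{k,i}\|_4^2\|y^k\|_{4/3}^{2/3}\le16\min\{r,\rho_k\}^{2/3}.
$$
A second application yields
$$
(Pv)_i^2\le36\sum_k\min\Big\{\frac r{\rho_k},\frac{\rho_k}r\Big\}^{2/3}\nabla^2\psi(y)[v,v]\le\frac{72}{1-2^{-2/3}}\nabla^2\psi(y)[v,v]\le200\,\nabla^2\psi(y)[v,v].
$$
The function in (10) is $C^1$, and a generic segment meets the coordinate hyperplanes in finitely many points. It is therefore convex along generic segments, and by continuity along all of them. This proves (10).

**4. The prox-function.** We need $h$ with a $1$-Lipschitz gradient that satisfies (7) and
$$
V(y,x)\ge\frac{\|y-x\|_\infty^2}{402},\qquad V(u,x)\le4\|x-m_t\|^2+\frac{\eta_t}4\qquad\text{for all }x,y,t.\tag{11}
$$
If $\kappa<201$, then $d=1$, and $h(x)=\frac12\|x-u\|^2$ works because $\|m_t-u\|^2\le48^2\theta\eta_t\le\eta_t/4$. Otherwise put
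$$
h(x)=\min_{y\in Y}\Big\{\psi(y)+\tfrac12\|x-u-Py\|^2\Big\}.
$$
This is the Moreau envelope of a convex function, so it is convex with a $1$-Lipschitz gradient. Also $h\ge0=h(u)$.

Let $b=x-u-Py$. The quadratic form
$$
\frac{(Py)_i^2}{400}+\frac{\|b\|^2}2-\frac{((Py)_i+b_i)^2}{402}
$$
is non-negative, hence convex. Adding (10) and minimizing over $y$ shows that $h(x)-(x-u)_i^2/402$ is convex for each $i$. This gives the first inequality in (11). Averaging over $i\le d$ gives (7), since $201d\le\kappa$ and the other coordinates enter $h$ only through $\frac12\sum_{i>d}x_i^2$.

Let $t$ lie in cycle $j$ of epoch $k$, and let $\tilde m_t$ be the position of the path at the start of this cycle. Define $y_t$ by
$$
y_t^{k'}=0\ \ (k'<k),\qquad y_t^k=2\theta2^{-k}\phi_j^k,\qquad y_t^{k'}=2\theta2^{-k'}\phi_1^{k'}\ \ (k'>k).
$$
By (8), $y_t\in Y$ and $Py_t=2(\tilde m_t-u)$. Moreover,
$$
\psi(y_t)\le4\rho_k^2+\tfrac43\rho_k^2=768\theta\eta_t,\qquad\|m_t-\tilde m_t\|^2\le d\eta_t^2\le\theta\eta_t.
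$$
By convexity, $V(u,x)=\langle\nabla h(x),x-u\rangle-h(x)\le h(2x-u)$. Using $y_t$ in the definition of $h(2x-u)$, we obtain
$$
V(u,x)\le\psi(y_t)+2\|x-\tilde m_t\|^2\le772\theta\eta_t+4\|x-m_t\|^2.
$$
This completes the proof of (11).

**5. The losses.** Put
$$
v_t=x_t-m_t,\qquad p_t=\sigma_te_{i(t)}+5v_t,\qquad f_t(x)=\langle p_t,x-x_t\rangle+V(x,x_t).
$$
The feedback is $f_t(x_t)=0$ and $\nabla f_t(x_t)=p_t$. It does not involve $h$, so $x_t$ depends only on $\sigma_1,\dots,\sigma_{t-1}$.

The function $f_t-h$ is affine, and $\|\nabla f_t\|_1\le1+10+2=13$ on $Q$. By (11), Definition 1 holds with $\mu=1$ and $M=200\ge13\sqrt{201}$.

**6. The regret.** Substitute $x_t-u=v_t+\sum_{s\ge t}\eta_s\chi_s\sigma_se_{i(s)}$ into $f_t(x_t)-f_t(u)=\langle p_t,x_t-u\rangle-V(u,x_t)$ and use (11). This gives
$$
Regret_T\ge\sum_{t\le T}\eta_t\Big(\chi_t-\frac14\Big)+D+Z+Z',\tag{12}
$$
where $D=\sum_{t\le T}\|v_t\|^2$, $Z=\sum_{s\ge1}\sigma_s\zeta_s$, and
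$$
\zeta_s=\mathbf 1_{s\le T}\,(v_s)_{i(s)}+5\eta_s\chi_s\sum_{t\le\min\{s,T\}}(v_t)_{i(s)},\qquad Z'=\sum_{s\ge1}\eta_s\chi_s\sigma_s\sum_{\substack{t<s,\ t\le T\\ i(t)=i(s)}}\sigma_t.
$$
In both series the coefficient of $\sigma_s$ depends only on the earlier signs. Hardy's inequality and $\eta_s\le d/s$ give $\sum_s\zeta_s^2\le C_dD$ with $C_d=2+200d^2$. Also
$$
\mathbb EZ'^2\le d^2\sum_ss^{-2}\min\{s,T\}\le d^2(2+\ln T).
$$
So both series converge in $L^2$ and have mean zero.

Let $H_T=\sum_{t\le T}\eta_t$. Each complete epoch contributes $\theta d$ to $H_T$. Epoch $k$ ends by step $2n4^k$, and $4^{k_0}\le4n^4$. Hence for $T\ge(2n)^6$,
$$
H_T\ge\theta d\log_4\frac T{8n^5}\ge\frac{\theta d}6\log_4T.
$$
By (9), the right side of (12) has mean at least $H_T/4$. Some realization of the signs therefore proves part 1.

For part 2, note that the random function $h$ does not depend on $T$. We estimate the terms of (12) in probability.

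- By (9) and Markov's inequality, $\sum_{t\le T}\eta_t\chi_t\ge H_T/2$ with probability at least $59/81$.
- For $\vartheta=2/C_d$ we have $\mathbb Ee^{-\vartheta(Z+D)}\le\mathbb E\exp\big(-\vartheta Z-\frac{\vartheta^2}2\sum_s\zeta_s^2\big)\le1$. Thus $\mathbb P(Z+D\le-H_T/16)\to0$.
- By Chebyshev's inequality, $\mathbb P(Z'\le-H_T/16)\to0$.

For all large $T$, the right side of (12) is therefore at least $H_T/8$ with probability at least $\frac12$. By the reverse Fatou lemma, this happens for infinitely many $T$ with probability at least $\frac12$. Any such realization gives the required $h$. $\square$

## Appendix B. Proof of Theorem 2

We take $T'=T$. For $T'<T$ the proof is the same with all sums stopped at $T'$.

Put $R_t=\beta^2G_t^{-1}$ and $\mathcal N=\operatorname{tr}\big(G_T^{1/2}S_T(u)G_T^{1/2}\big)^{1/2}$. Since $w_t\le\ell$ and $\|p_t\|\le2$, we have $G_T\preceq(\gamma+4T\ell)I$. We repeatedly use the standard inequality (see [10])
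$$
\operatorname{tr}\big(X^{-1}(X-X')\big)\le\ln\frac{\det X}{\det X'},\qquad X\succeq X'\succ0.\tag{13}
$$

**Lemma 2.** $\sum_{t\le T}\langle p_t,x_t-u\rangle\le\mathcal N+4n$.

*Proof.* For $y\in Q$ and $H\succ0$, put
$$
F_t(y,H)=\sum_{s\le t}\langle p_s,y-x_s\rangle+\tfrac12\operatorname{tr}\big(H(S_t(y)+R_t)\big)+\tfrac12\operatorname{tr}(H^{-1}G_t).
$$
Its minimum over $H$ equals $\Phi_t(y)$ and is attained at
$$
H=G_t^{1/2}\big(\beta^2I+G_t^{1/2}S_t(y)G_t^{1/2}\big)^{-1/2}G_t^{1/2}.
$$
Let $\varphi_t=\min F_t$, so that $\varphi_0=n\beta$. Let $(x_t,H_t)$ minimize $F_{t-1}$. Then
$$
H_t\big(S_{t-1}(x_t)+R_{t-1}\big)H_t=G_{t-1},\qquad H_t\preceq G_{t-1}/\beta.\tag{14}
$$

Fix $(y,H)$ and consider the affine map $L(x)=y-x-H^{-1}H_t(x_t-x)$. Its linear part is $N=H^{-1}H_t-I$, and $L(x_t)=y-x_t$. Substituting the expression (14) for $G_{t-1}$ and completing squares gives
$$
\begin{aligned}
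F_{t-1}(y,H)={}&\sum_{s<t}\langle p_s+\alpha_sH_t(x_t-x_s),y-x_s\rangle+\operatorname{tr}(H_tR_{t-1})\\
&+\tfrac12\sum_{s<t}\alpha_s\|L(x_s)\|_H^2+\tfrac12\operatorname{tr}(N^\top HNR_{t-1}).
\end{aligned}
$$
The first line is the linearization of $F_{t-1}(\cdot,H_t)$ at its minimizer $x_t$ over $Q$. It is therefore at least $\varphi_{t-1}$.

Let $E=R_{t-1}-R_t\succeq0$. Then
$$
F_t(y,H)-F_{t-1}(y,H)=\langle p_t,y-x_t\rangle+\frac{\alpha_t}2\|L(x_t)\|_H^2+\frac{w_t}2\|p_t\|_{H^{-1}}^2-\frac12\operatorname{tr}(HE).
$$
Since $N^\top HN=H_tH^{-1}H_t-2H_t+H\succeq H-2H_t$, adding the last two displays gives
$$
\begin{aligned}
F_t(y,H)\ge{}&\varphi_{t-1}-\operatorname{tr}(H_tE)+\langle p_t,y-x_t\rangle+\frac{w_t}2\|p_t\|_{H^{-1}}^2\\
&+\frac12\Big[\sum_{s\le t}\alpha_s\|L(x_s)\|_H^2+\operatorname{tr}(N^\top HNR_t)\Big].
\end{aligned}
$$

With the $n\times(n+1)$ matrix $\mathbf L=[L(0),N]$, the bracket equals $\operatorname{tr}(\mathbf L^\top H\mathbf LZ_t)$. Line 3 of the algorithm gives $z_tz_t^\top\preceq w_tZ_t$, so the bracket is at least $\|y-x_t\|_H^2/w_t$. By Young's inequality the last three terms have a non-negative sum. Using (14) and (13), we obtain
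$$
\varphi_t\ge\varphi_{t-1}-\operatorname{tr}(H_tE)\ge\varphi_{t-1}-\beta\ln\frac{\det G_t}{\det G_{t-1}}.
$$
Summation gives $\Phi_T(u)\ge n\beta-\beta n\ln(1+16n^3T^2\ell)\ge n\beta-4n$. The trace in $\Phi_T(u)$ is at most $n\beta+\mathcal N$, and the lemma follows. $\square$

**Lemma 3.** *Let $k_t=\sum_{s\le t}\alpha_s$. Then $w_t=1/k_t+b_t$ with $b_t\ge0$, and*
$$
\sum_{t\le T}\alpha_tb_t\le\min\big\{5n\ell,\ 2n\ln(1+\ell\mathcal N/n)\big\}.
$$

*Proof.* Let $\bar x_t=k_t^{-1}\sum_{s\le t}\alpha_sx_s$, $C_t=S_t(\bar x_t)$, $C_0=0$ and $\delta_t=x_t-\bar x_t$. The change of variables $(1,x)\mapsto(1,x-\bar x_t)$ turns $Z_t$ into $\operatorname{diag}(k_t,C_t+R_t)$. Thus $b_t=\delta_t^\top(C_t+R_t)^{-1}\delta_t$.

We have $C_t\preceq S_t(y)$ for all $y$, and hence $C_t\succeq C_{t-1}+\alpha_t\delta_t\delta_t^\top$. Put $\Lambda_t=\ln\det(I+\ell^2G_tC_t)$. By (13) and $G_t\succeq G_{t-1}$,
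$$
\alpha_tb_t\le\ln\frac{\det(I+\ell^2G_tC_t)}{\det(I+\ell^2G_tC_{t-1})}\le\Lambda_t-\Lambda_{t-1}.
$$
So the sum is at most $\Lambda_T$.

The bounds $G_T\preceq5T\ell I$ and $C_T\preceq4n^2TI$ give $\Lambda_T\le5n\ell$. If $s_1^2,\dots,s_n^2$ are the eigenvalues of $G_T^{1/2}S_T(u)G_T^{1/2}$, with $s_i\ge0$, then also
$$
\Lambda_T\le\sum_i\ln(1+\ell^2s_i^2)\le2\sum_i\ln(1+\ell s_i)\le2n\ln(1+\ell\mathcal N/n).\qquad\square
$$

We now prove the theorem. By (4) we may assume $\kappa\le1/\alpha$. Put
$$
W=\sum_tw_t\|p_t\|_{A^{-1}}^2,\qquad D=\sum_t\alpha_t\|x_t-u\|_A^2,\qquad\mathcal V=\sum_tV(u,x_t).
$$

**1. The basic estimate.** Let $X$ and $\Gamma$ have columns $\sqrt{\alpha_t}(u-x_t)$ and $\sqrt{w_t}\,p_t$, respectively. Then $\mathcal N$ is the nuclear norm of the matrix obtained by stacking $\sqrt\gamma X$ and $\Gamma^\top X$. Therefore
$$
\mathcal N\le\sqrt{\gamma n}\,\|X\|_F+\|A^{-1/2}\Gamma\|_F\|A^{1/2}X\|_F\le1+\sqrt{WD}.
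$$
Relative strong convexity and Lemma 2 give
$$
\sum_t\big(f_t(x_t)-f_t(u)\big)\le\sqrt{WD}-\mathcal V+5n.\tag{15}
$$
If $\mathcal V\ge\sqrt{WD}$, the theorem follows. Assume from now on that $\mathcal V<\sqrt{WD}$.

**2. Rough bounds.** At the $j$-th regular step, and also at the $j$-th outlying step,
$$
\alpha_t/k_t\le1/j.\tag{16}
$$
With Lemma 3 this gives $\sum_t\alpha_tw_t\le2\ell+5n\ell$. By (4) and $\alpha\ge1/\ell$,
$$
W\le7n\ell^3,\qquad D\le\sum_t\|x_t-u\|_A^2\le\ell\mathcal V.
$$
Our assumption then gives $\mathcal V\le\ell W$. Consequently $\sqrt{WD}\le7n\ell^4$ and $\sum_t\|x_t-u\|_A^2\le7n\ell^5$. The second bound in Lemma 3 now yields
$$
\sum_t\alpha_tb_t\le2n\ln(9\ell^5)\le15n\ln\ell.\tag{17}
$$

**3. Regular steps are close to $u$.** Lemma 1 and (4) give $\|x-u\|_A^2\le3\ell$ on $Q$. Since $\mathbb B\subset Q$, it follows that $\|u\|_A^2\le3\ell$ and $A\preceq3\ell I$.

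Apply the map $(1,x)\mapsto x-u$ to the inequality $z_tz_t^\top\preceq q_t\big(I+\sum_{s\le t}z_sz_s^\top\big)$, and take the trace against $A$. This gives
$$
\|x_t-u\|_A^2\le q_t\Big(\|u\|_A^2+\operatorname{tr}A+\sum_{s\le t}\|x_s-u\|_A^2\Big)\le8n\ell^5q_t.
$$
At a regular step the right side is at most $\ell^{-2}$, so (5) applies. Using (4) at the outlying steps, we obtain $\mathcal V\ge D/2$.

**4. Outlying steps are few.** By (13), $\sum_tq_t\le(n+1)\ln(1+2n^2T)\le4n\ell$. So there are at most $32n^2\ell^8$ outlying steps. By (16), the sum of $\alpha_t/k_t$ over them is at most $1+\ln(32n^2\ell^8)\le15n\ln\ell$.

Use (5) at the regular steps and (4) at the outlying ones. Together with (16) and (17), this gives
$$
W\le\kappa(1+\ln T)+30\alpha^{-2}n\ln\ell\le\kappa\ln T+31\alpha^{-2}n\ln\ell.
$$
Finally, $\sqrt{WD}-\mathcal V\le\sqrt{WD}-D/2\le W/2$. Substitution in (15) proves the theorem. $\square$

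## Appendix C. Proof of the Lower Bound in Theorem 3

We use only quadratic prox-functions, which belong to every $\mathcal S_\nu$. The idea is that of Rissanen's bound [15]: a method with small excess regret would identify the unknown parameters from too little information.

Let $L=\ln T$, $r=1/L$, $t_0=L^3$ and $k_t=t_0+t$. Asymptotic notation refers to $T\to\infty$ with $n$ fixed, uniformly over methods. Rescale the coordinates so that $\frac rn\mathbb B\subset Q\subset r\mathbb B$.

The instances will have $\mu=1$ and $M=1+4r$. Normalization divides regret by $1+O(1/L)$, which changes our bound by $O(1)$. Fix a method, and let $\mathcal R$ be its worst-case regret over quadratic prox-functions with these parameters.

**1. The instances.** Let $\mathcal B$ be the set of symmetric matrices with unit diagonal whose other entries are multiples of $\Delta=\ln^2L/\sqrt L$ in $[-1/\ln L,1/\ln L]$. Each $B\in\mathcal B$ equals $I+o(1)$, and
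$$
\ln|\mathcal B|=\Big(\frac{n(n-1)}4+o(1)\Big)\ln L.
$$
Give the method the values $0$ and subgradients $p_t\in\{\pm e_1,\dots,\pm e_n\}$. Then $x_t$ is a function of $p_1,\dots,p_{t-1}$.

For $B\in\mathcal B$, put $A=B^{-1}$, $h(x)=\frac12\|x\|_A^2$ and
$$
f_t(x)=\langle p_t,x-x_t\rangle+\tfrac12\|x-x_t\|_A^2.
$$
These losses produce the stated feedback. They satisfy Definition 1 because $\|p_t\|_B=1$ and $\|x-x_t\|_A\le4r$.

Let $F_t(x)=\frac{t_0}2\|x\|_A^2+\sum_{s\le t}f_s(x)$. The minimizer of $F_{t-1}$ over $\mathbb R^n$ is $m_t=k_{t-1}^{-1}\sum_{s<t}(x_s-Bp_s)$. With $v_t=v_t^B=x_t-m_t$, direct calculation gives
$$
m_{t+1}=m_t+\frac{v_t-Bp_t}{k_t},\qquad\min F_{t-1}-\min F_t=\langle p_t,v_t\rangle-\frac{\|v_t\|_A^2}2+\frac{\|v_t-Bp_t\|_A^2}{2k_t}.\tag{18}
$$

Let $\tau$ be the first $t\le T$ with $\|m_t\|>r/(2n)$, and let $\tau=T+1$ if there is none. Define a law $\mathbb P_B$ on sequences $(p_t)$ by
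$$
\mathbb P_B(p_t=\pm e_i\mid p_1,\dots,p_{t-1})=\frac{1\pm n(Av_t)_i}{2n}\qquad(t<\tau),
$$
with $p_t$ uniform for $t\ge\tau$. This is well defined because $\|v_t\|\le2r$ for $t<\tau$. Let $\mathbb P_0$ be the uniform law on sequences.

**2. Regret in terms of the errors $v_t$.** Before time $\tau$ the conditional mean of $p_t$ is $Av_t$. By (18), $m_{\min\{t,\tau\}}$ is a martingale with increments $O(1/k_t)$. Thus $m_\tau\in Q$, and Chebyshev's inequality gives
$$
\mathbb P_B(\tau\le T)=O\big(1/(t_0r^2)\big)=O(1/L).
$$

For each sequence, use the losses $f_t$ for $t<\tau$ and the loss $\frac12\|x-m_\tau\|_A^2$ afterwards. The regret against $m_\tau$ is then at least $-\min F_{\tau-1}$.

For $t<\tau$, the conditional mean of $\min F_{t-1}-\min F_t$ is $\frac1{2k_t}+\frac12(1-\frac1{k_t})\|v_t\|_A^2$. Also $\sum_{t\le T}1/k_t=L-3\ln L+O(1)$. Writing $\mathcal E_B=\mathbb E_B\sum_{t<\tau}\|v_t\|^2$, we obtain
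$$
\mathcal R\ge\tfrac12L-\tfrac32\ln L-O(1)+\big(\tfrac12-o(1)\big)\mathcal E_B.\tag{19}
$$
It remains to find $B$ with $\mathcal E_B\ge(\frac{n-1}2-o(1))\ln L$. We may therefore assume that $\mathcal E_B\le n\ln L$ for all $B$. By Markov's inequality, the event
$$
E_B=\Big\{\sum_{t\le T}\|v_t^B\|^2\le\ln^2L\Big\}
$$
then has $\mathbb P_B(E_B)=1-o(1)$.

**3. The events $E_B$ are almost disjoint under $\mathbb P_0$.** We have $v_t^B-v_t^{B'}=(B-B')k_{t-1}^{-1}\sum_{s<t}p_s$. If $B\ne B'$, some row of $B-B'$ has norm at least $\Delta$. Let $e$ be the unit vector along this row, and put $Y_t=\sum_{s\le t}\langle e,p_s\rangle$. On $E_B\cap E_{B'}$,
$$
\sum_{t<T}\frac{Y_t^2}{k_t^2}\le\frac{4\ln^2L}{\Delta^2}=o(L).\tag{20}
$$

Under $\mathbb P_0$, the steps of $Y$ are independent, symmetric, bounded by $1$ and of variance $1/n$. Let $N$ be a power of two with $t_0\le N<T/2$, and put $U=\sum_{s=1}^N(Y_{N+s}-Y_N)^2$. Then $\mathbb EU\ge N^2/(2n)$ and $\mathbb EU^2\le3N^4$. The Paley–Zygmund inequality gives
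$$
\mathbb P_0\big(U\ge N^2/(4n)\big)\ge1/(48n^2).
$$
Given $U$ and $p_1,\dots,p_N$, the cross term $Y_N\sum_s(Y_{N+s}-Y_N)$ is non-negative with probability at least $\frac12$, by symmetry. Also $k_t\le3N$ for $N<t\le2N$. Hence, conditionally on the past, this block contributes at least $1/(36n)$ to the sum in (20) with probability at least $1/(96n^2)$.

For large $T$ there are at least $L$ such disjoint blocks. By the Azuma–Hoeffding inequality, (20) has probability at most $e^{-c_nL}$ for some $c_n>0$. Bonferroni's inequality now gives
$$
\sum_B\mathbb P_0(E_B)\le1+|\mathcal B|^2e^{-c_nL}\le2.
$$
Choose $B$ with $\mathbb P_0(E_B)\le2/|\mathcal B|$.

**4. Comparison of the two laws.** The data processing inequality for the event $E_B$ gives
$$
\mathrm{KL}(\mathbb P_B\|\mathbb P_0)\ge\mathbb P_B(E_B)\ln\frac1{\mathbb P_0(E_B)}-\ln2\ge\Big(\frac{n(n-1)}4-o(1)\Big)\ln L.
$$
On the other hand, a random sign with mean $a\to0$ has divergence $(\frac12+o(1))a^2$ from a uniform sign. The chain rule therefore gives
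$$
\mathrm{KL}(\mathbb P_B\|\mathbb P_0)=\big(\tfrac12+o(1)\big)\,\mathbb E_B\sum_{t<\tau}\frac1n\sum_{i=1}^nn^2(Av_t)_i^2=\Big(\frac n2+o(1)\Big)\mathcal E_B.
$$
Thus $\mathcal E_B\ge(\frac{n-1}2-o(1))\ln L$, and (19) yields
$$
\mathcal R\ge\frac12\ln T+\Big(\frac{n-7}4-o(1)\Big)\ln\ln T.\qquad\square
$$
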